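# Paying Only for Misfit: The Joint Minimax Rate of Non-interactive Locally Private Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Mou and Wang showed that smooth generalized linear losses can be minimized to excess risk $\alpha$ under non-interactive Local Differential Privacy (LDP), with a number of users quasi-polynomial in $1/\alpha$. We determine how this number depends jointly on $\alpha$, the privacy level $\epsilon$, the dimension $d$, and the squared error $\Delta$ with which the model fits the true conditional mean. Put $R=1+\Delta/\alpha$. For logistic regression of any fixed radius and all $d\gg\log R$, the minimax sample complexity is

$$
\frac{d}{\epsilon^2\alpha^2}\left(R^{\frac{2\kappa}{2+\kappa}}+\frac{R^{\kappa}}{(1+d\alpha)^{\min(1,\kappa)}}\right)R^{o(1)},
$$

where $\kappa$ is an explicit function of the radius. Thus one round attains the optimal interactive rate when $\Delta=O(\alpha)$, whatever the covariate distribution. For arbitrary distributions, the exponent of $1/\alpha$ in high dimension stays below $4$, whatever the radius. The latter statement holds for every smooth generalized linear loss. We also show that a meromorphic link is necessary for reaching the interactive rate in a correctly specified model.

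## 1 Introduction

Differential privacy [10] limits what an analysis can reveal about one person. In its local version [14], users randomize their records before sending them, so they need not trust the collector. If the collector may question users one after another, private stochastic gradient descent minimizes a convex Lipschitz risk with $O(d/(\epsilon^2\alpha^2))$ users, which is optimal [9]. In the non-interactive model all reports are sent at the same time. This is easier to deploy, but users do not know where gradients will be needed.

Zheng, Mou and Wang [21] showed that smooth generalized linear losses can nevertheless be learned in this model. They approximate the gradient by a polynomial and estimate its terms from noisy copies of each record. For a fixed radius, their sample complexity is

$$
d\,\epsilon^{-2}\alpha^{-O(\log\log(1/\alpha)+\log(1/\epsilon))}.
$$

The factor $d$ is not displayed in [21], and we include it as [19] does. To our knowledge this is still the best published bound for the class in general dimension. Wang, Gaboardi, Smith and Xu [19] asked whether a fully polynomial bound exists for logistic regression.

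We ask for the whole rate. Approximating the gradient more accurately makes its private estimate noisier, and earlier algorithms pay this cost for every distribution and in all $d$ directions. It turns out that the cost is due only to the extent that the model is wrong, and only in directions where the covariates have large variance.

**Our Contributions:** Throughout, the loss and the radius $r$ are fixed, and constants may depend on them.

**(1) A learner that adapts to misfit and to the spectrum.** We give a pure $\epsilon$-LDP protocol whose collection step does not depend on the loss. It learns every loss in the class of [21] with

$$
O\big(\epsilon^{-2}(d\,\alpha^{-4}+\alpha^{-O(1+r)})\big)
$$

users. The term whose exponent grows with the radius carries no factor of $d$. For logistic regression and the other natural exponential families with bounded response, the protocol attains the rate in the abstract without knowing $\Delta$ (Theorem 2).

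**(2) Matching lower bounds.** Both terms of that rate are necessary (Theorem 3). For logistic regression, $\kappa=\max\{0,\frac{\pi}{4\arctan(\pi/r)}-1\}$, and three special cases are as follows.

| Distributions | Dimension | Minimax number of users |
|---|---|---|
| misfit $\Delta=O(\alpha)$ | any $d$ | $\Theta(d\,\epsilon^{-2}\alpha^{-2})$ |
| all | $\log(1/\alpha)\ll d\le 1/\alpha$ | $d\,\epsilon^{-2}\alpha^{-2-\kappa+o(1)}$ |
| all | $d\ge\alpha^{-1-\kappa}$ | $d\,\epsilon^{-2}\alpha^{-4+4/(2+\kappa)+o(1)}$ |

**(3) Which links allow the interactive rate.** Consider a correctly specified binary model whose link has a positive continuous derivative. One round attains the interactive rate at every radius if and only if the link is meromorphic on $\mathbb C$ (Theorem 4).

**Other Related Work:** For general convex losses, the known one-round bounds are exponential in $d$ [17]. For Lipschitz linear models they are exponential in a power of $1/\alpha$ [19], and Dagan and Feldman [6] proved that some such dependence is unavoidable. Polynomial bounds are known given public unlabeled data and assumptions on the covariates [20]. Edmonds, Nikolov and Ullman [11] characterize linear queries and agnostic classification in this model by factorization norms.

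Several of our tools are borrowed. Running an inexact gradient method on an approximated gradient is the plan of [21]. Shalev-Shwartz, Shamir and Sridharan [15] approximated the sigmoid by power series of polynomially bounded norm, without privacy, so we do not regard polynomial dependence alone as our main contribution. Sampling a random degree comes from [5], recursive tensor sketches from [1], and our basic channel is a variant of the one in [9]. Lemma 2 uses classical approximation by functions of exponential type [2].

Reweighting the logistic score to remove its poles is known in the measurement error literature. Stefanski [18] identified the obstruction, and Huang and Wang [13] used weighted scores for correctly specified models. The consistency of the exponential loss [12] reflects the same fact. What we add is weights arbitrarily close to $1$ at the optimal cost, and their allocation across the spectrum. Our lower bounds build on moment matching in a hidden direction [6, 8], harmonic analysis on the sphere as used in [7], and the information inequalities of [9, 11].

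## 2 Preliminaries

**Some notations:** $B$ is the Euclidean unit ball of $\mathbb R^d$. Records $(x,y)$ are drawn independently from a distribution $\mathcal D$ on $B\times\mathcal Y$, where $\mathcal Y\subseteq[-1,1]$. We write $\Sigma=\mathbb E\,xx^T$, $\|a\|_\Sigma^2=a^T\Sigma a$ and $\mathcal Df=\mathbb E_{\mathcal D}f$. Unless stated otherwise, $\alpha,\epsilon\in(0,1]$. Positive constants $c,C$ may change between lines. They may depend on the loss and on the exponent $\kappa$, but not on $d,n,\alpha,\epsilon$ or $\mathcal D$. Omitted proofs are in the appendix.

### 2.1 Local Differential Privacy

**Definition 1.** A channel $Q$ is $(\epsilon,\delta)$-LDP if $\Pr[Q(v)\in E]\le e^\epsilon\Pr[Q(v')\in E]+\delta$ for all inputs $v,v'$ and events $E$. We say $\epsilon$-LDP when $\delta=0$. In a non-interactive protocol each user applies one such channel. The channels may depend on public randomness, but not on other reports.

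We use one basic channel. Let $c_\epsilon=\sqrt{\pi/2}/\tanh(\epsilon/2)\le3/\epsilon$.

> **Algorithm 1: Private Sign Mechanism**
>
> **Input:** a vector $\Phi$.
> 1. Draw a standard Gaussian vector $g$ of the same dimension.
> 2. Draw $z\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\min(1,\|\Phi\|)\operatorname{sign}(g^T\Phi)$.
> 3. Output $\hat\Phi=c_\epsilon zg$.

**Theorem 1.** *Algorithm 1 is $\epsilon$-LDP. It satisfies $\mathbb E\hat\Phi=\Phi/\max(1,\|\Phi\|)$, and $|a^T\hat\Phi|$ is distributed as $c_\epsilon\|a\|\,|\mathcal N(0,1)|$ for every fixed $a$.*

Indeed, $g$ is independent of the input, and given $g$ each value of $z$ has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these numbers is $e^\epsilon$. The other claims follow from $\mathbb E[g\operatorname{sign}(g^T\Phi)]=\sqrt{2/\pi}\,\Phi/\|\Phi\|$ and $|z|=1$.

## 3 Learning Smooth Generalized Linear Models

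As in [21], we absorb the radius into the loss:

$$
\ell(w;x,y)=\phi(w^Tx,y),\qquad \phi(t,y)=-yh_1(rt)+h_2(rt),\qquad w\in B .
$$

The risk is $L(w)=\mathbb E\,\ell(w;x,y)$, and $w^*$ minimizes it over $B$. The *score* is $m(t,y)=\partial_t\phi(t,y)=m_0(t)+ym_1(t)$. For $\kappa\ge0$, let $\Omega_\kappa$ be the closure of

$$
\Big\{\tanh u:\ |\operatorname{Im}u|\le\frac{\pi}{4(1+\kappa)}\Big\}.
$$

This is a lens with corners at $\pm1$. It is the closed unit disc when $\kappa=0$, and it shrinks to $[-1,1]$ as $\kappa\to\infty$.

**Definition 2.** The loss is *analytic* if $\phi$ is convex in $t$ and $m_0,m_1$ are real analytic on $[-1,1]$. We write $\beta$ for an upper bound on $\partial_tm$ on $[-1,1]\times\mathcal Y$.

- An exponent $\kappa$ is *admissible* if $m_0,m_1$ extend holomorphically to a neighborhood of $\Omega_\kappa$. The infimum of the admissible exponents is $\kappa^*$.
- The loss is *curved* if $\partial_tm\ge\lambda$ on $[-1,1]\times\mathcal Y$ for some $\lambda>0$.
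- The loss is *meromorphic* if $m_0,m_1$ extend meromorphically to a neighborhood of the closed unit disc.

**Lemma 1.** *Every smooth generalized linear loss in the sense of [21] is analytic. For fixed $h_1,h_2$ it has an admissible exponent $\kappa=O(1+r)$.*

A non-degenerate natural exponential family with bounded response has $h_1(t)=t$ and $h_2=\log Z$, where $Z$ is entire and $h_2''>0$ is a variance. Its loss is therefore curved and meromorphic.

**Definition 3.** Let $\bar m_w(x)=\mathbb E[m(w^Tx,y)\mid x]$. The *misfit* of $\mathcal D$ is $\Delta(\mathcal D)=\min_{w\in B}\mathbb E\,\bar m_w(x)^2$.

The misfit is always bounded by a constant, and it is zero when the conditional mean is correctly specified. It places no condition on the law of $x$.

We first replace the score by a function that is cheap to estimate. For $f(t,y)=\sum_{k\ge0}(f_{0k}+yf_{1k})t^k$, the cost is measured by

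$$
\|f\|^2=\sum_{k\ge0}(k+1)^2(f_{0k}^2+f_{1k}^2).
$$

**Lemma 2.** *Let $\kappa$ be admissible and $0<\eta\le1$.*

1. *There is an additive surrogate $\tilde m$ with $\|\tilde m\|\le C\eta^{-\kappa}$ and $|\tilde m-m|\le\eta$ on $[-1,1]\times\mathcal Y$.*
2. *If the loss is meromorphic, there is a weighted surrogate $\tilde m(t,y)=W(t)m(t,y)$ with $\|\tilde m\|\le C\eta^{-\kappa}$ and $|W-1|\le\eta$ on $[-1,1]$.*

The two surrogates cost the same. However, the bias of the weighted one is $(W-1)\bar m_w$, which is small near $w^*$ when the model fits.

The protocol uses $2n$ users. Let $p_k=1/((k+1)(k+2))$ for $k\ge0$.

> **Algorithm 2: Collection**
>
> Each of the first $n$ users applies Algorithm 1 to $xx^T$, viewed as a vector. Each of the other $n$ users does the following.
> 1. Draw $k$ with probability $p_k$. If $k>n$, send an empty report.
> 2. Draw matrices $G_1,\dots,G_k$, each with $4n^2$ rows and independent $\mathcal N(0,1/(4n^2))$ entries.
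> 3. Set $\Phi_0=(x,yx)/\sqrt2$ and $\Phi_j=G_j(x\otimes\Phi_{j-1})$ for $1\le j\le k$.
> 4. Send $k$, the matrices, and the output $\hat\Phi$ of Algorithm 1 on $\Phi_k$.

The degree and the matrices are independent of the record, so Algorithm 2 is $\epsilon$-LDP by Theorem 1.

Given a report of the second kind, a function $f$, a point $w\in B$ and a unit vector $u$, the server computes

$$
\Psi_0=\sqrt2\,(f_{0k}u,\,f_{1k}u),\qquad \Psi_j=G_j(w\otimes\Psi_{j-1}),\qquad \operatorname{Est}(f,w,u)=\Psi_k^T\hat\Phi/p_k .
$$

The estimate is zero for an empty report.

**Lemma 3.** *For every record $(x,y)$,*

$$
\big|\mathbb E\operatorname{Est}(f,w,u)-f(w^Tx,y)\,u^Tx\big|\le\frac{4\|f\|}{\sqrt n},\qquad \mathbb E\operatorname{Est}(f,w,u)^2\le\frac{36\|f\|^2}{\epsilon^2}.
$$

*The symmetrized average $\hat\Sigma$ of the first $n$ reports satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm op}\le C\sqrt{d/(n\epsilon^2)}$.*

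Since $f$ and $u$ are chosen after collection, the server may use different surrogates in different directions. The $i$-th eigenvalue of $\Sigma$ is at most $1/i$, so few directions need an accurate surrogate. The limit on this saving is the precision of $\hat\Sigma$, and the parameter $S$ below balances the two costs.

> **Algorithm 3: Learning**
>
> **Input:** the reports, $\alpha$, an admissible $\kappa$, and $R\ge1$.
> 1. Set $S=R^{\kappa/(2+\kappa)}$ and $K=1+\lfloor\log_2S\rfloor$.
> 2. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\hat\Sigma$, in decreasing order of eigenvalue. Give index $i$ the level $l(i)=\min\{K,\max\{0,\lceil\log_2(i\alpha)\rceil\}\}$.
> 3. For $0\le l\le K$, take a surrogate $\tilde m_l$ of accuracy $\eta_l=(c_1/K)\sqrt{2^l/R}$, where $c_1\le1/2$ is a small constant. If $\kappa>0$, build it with a fixed admissible exponent $\kappa'<\kappa$. If $\kappa=0$, take $\tilde m_l=m$.
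> 4. Set $V^2=1+36\epsilon^{-2}\sum_i\|\tilde m_{l(i)}\|^2$ and $w_1=0$.
> 5. For $s=1,\dots,n$, use the $s$-th report of the second kind to form $\hat g_s=\sum_i\operatorname{Est}(\tilde m_{l(i)},w_s,u_i)\,u_i$. Set $w_{s+1}=\operatorname{Proj}_B\big(w_s-\hat g_s/(V\sqrt n)\big)$.
> 6. Output $w^{priv}=\frac1n\sum_{s=1}^nw_s$.

The exponent $\kappa'$ exists because any neighborhood of $\Omega_\kappa$ contains a slightly larger lens. Given the surrogates' coefficients and norms, both algorithms use a number of arithmetic operations polynomial in $n$ and $d$. Define

$$
N_\kappa(R)=\frac{d}{\epsilon^2\alpha^2}\left(R^{\frac{2\kappa}{2+\kappa}}+\frac{R^{\kappa}}{(1+d\alpha)^{\min(1,\kappa)}}\right).
$$

**Theorem 2.** *Consider an analytic loss with admissible exponent $\kappa$. Algorithms 2 and 3 achieve $\mathbb E L(w^{priv})-L(w^*)\le C\alpha$ in each of the following cases.*

- *(a) The loss is curved and meromorphic, the surrogates are weighted, $R\ge1+\Delta(\mathcal D)/\alpha$, and $n\ge N_\kappa(R)$.*
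- *(b) The loss is curved, the surrogates are additive, $R=1/\alpha$, and $n\ge N_\kappa(R)$.*
- *(c) The surrogates are additive, $R=1/\alpha$, the accuracy $\eta_0$ is replaced by $\alpha$, and $n\ge N_\kappa(R)+\min(d,1/\alpha)\,\epsilon^{-2}\alpha^{-2-2\kappa}$.*

Rescaling $\alpha$ gives excess risk $\alpha$ with a constant factor more users. In case (a) the misfit need not be known: for $\kappa>0$ the server takes the largest $R$ with $N_\kappa(R)\le n$, and for $\kappa=0$ the value of $R$ is irrelevant. By Lemma 1 and case (c), every loss in [21] is learned with

$$
O\Big(\epsilon^{-2}\big(d\,\alpha^{-4+4/(2+\kappa)}+d\,\alpha^{-3}+\alpha^{-3-2\kappa}\big)\Big)
$$

users, where $\kappa=O(1+r)$.

## 4 Lower Bounds

In this section $\pm1\in\mathcal Y$ and the loss is *canonical*. This means that $m(t,y)=c_0(\mu(t)-y)$, where $c_0>0$ and the link $\mu:[-1,1]\to(-1,1)$ has a positive continuous derivative. We put $\lambda=c_0\min\mu'$ and $\beta=c_0\max\mu'$.

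Let $n^*(d,\alpha,\epsilon,\Delta)$ be the least number of users for which some non-interactive $\epsilon$-LDP protocol, with output in $B$, has expected excess risk at most $\alpha$ on every distribution of misfit at most $\Delta$.

**Theorem 3.** *For every canonical loss, all $d\ge1$ and all $\alpha\le c$, we have $n^*(d,\alpha,\epsilon,0)\ge cd/(\epsilon^2\alpha^2)$. This bound also holds for sequentially interactive protocols.*

*Suppose in addition that the loss is meromorphic and $0<\kappa<\kappa^*$. Then for $\alpha\le c$, $0\le\Delta\le1$, $R=1+\Delta/\alpha$ and $d\ge C\log R$,*

$$
n^*(d,\alpha,\epsilon,\Delta)\ge c\,N_\kappa(R).
$$

*Both bounds remain true for $(\epsilon,\delta)$-LDP protocols with $n$ users and $\delta\le\alpha/n$.*

The hard distributions have two hidden directions. Along the first we place a perturbation that correlates with the score but is almost orthogonal to all bounded holomorphic functions. The covariates have small variance along the second, and the perturbation pushes the optimum that way. A learner must either detect the perturbation in many coordinates or first locate the low-variance direction. These two tasks produce the two terms of $N_\kappa$.

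The same construction shows that meromorphy cannot be dropped from Theorem 2(a).

**Theorem 4.** *Suppose a canonical loss satisfies $n^*(d,\alpha,1,0)\le C_0d/\alpha^2$ for all $d$ and $\alpha$. Then $\mu$ extends meromorphically to the open unit disc.*

Together with Theorem 2(a), this shows that the links $\mu(t)=\mu_1(rt)$ allow the rate $O(d/(\epsilon^2\alpha^2))$ at zero misfit for every $r$ exactly when $\mu_1$ is meromorphic on $\mathbb C$. For example, the real analytic link $\mu_1(t)=t/\sqrt{1+t^2}$ does not allow it for any $r>1$.

### 4.1 Example: Logistic Regression

The loss $\log(1+e^{-yrt})$ with $y=\pm1$ is canonical, with $c_0=r/2$ and $\mu(t)=\tanh(rt/2)$. The poles of $\mu$ are the odd multiples of $i\pi/r$. Since $\operatorname{artanh}(ia)=i\arctan a$,

$$
\kappa^*=\max\Big\{0,\ \frac{\pi}{4\arctan(\pi/r)}-1\Big\}.
$$

**Corollary 1.** *Fix $r>0$ and $\vartheta>0$. There are $c,C$ such that, for $\alpha\le c$, $0\le\Delta\le1$, $R=1+\Delta/\alpha$ and $d\ge C\log R$, logistic regression satisfies*

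$$
c\,R^{-\vartheta}N_{\kappa^*}(R)\le n^*(d,\alpha,\epsilon,\Delta)\le C\,R^{\vartheta}N_{\kappa^*}(R).
$$

Every distribution has misfit at most $r^2/4$, so $R\asymp1/\alpha$ gives the worst-case rate. For instance, $r=\pi\cot(\pi/16)\approx15.8$ has $\kappa^*=3$. Up to a factor $\alpha^{o(1)}$, the worst case then needs $\epsilon^{-2}(d\alpha^{-16/5}+\min(d,1/\alpha)\alpha^{-5})$ users. A correctly specified model needs $\Theta(d\epsilon^{-2}\alpha^{-2})$.

## 5 Conclusions

For canonical meromorphic losses, we determined the one-round sample complexity as a joint function of dimension, accuracy, privacy and misfit. The cost of giving up interaction is at most a constant factor when the misfit is comparable to the target accuracy. In high dimension it is at most of order $(1+\Delta/\alpha)^2$.

Several questions remain. Our bounds leave a factor $R^{o(1)}$, and they do not settle dimensions below $C\log R$. We have not optimized the constants in $r$. The lower bounds concern learners that output a vector in $B$, as in [21], and we do not claim that Theorem 2(b) and (c) are tight for each individual loss.

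## A Appendix

### A.1 Omitted Proofs in Section 3

**Proof of Lemma 1.** The definition in [21] requires convexity. It also requires that each $f(t)=h_i(rt)$ has absolutely continuous derivatives of all orders, with

$$
\int_{-1}^1\frac{|f^{(k+1)}(t)|}{\sqrt{1-t^2}}\,dt\le\operatorname{poly}(k)\,(O(kr))^k\qquad(k\ge1).
$$

On $[-1,1]$ we have $\|g\|_\infty\le\frac12\|g\|_{L^1}+\|g'\|_{L^1}$. Hence $\|f^{(k)}\|_\infty\le\operatorname{poly}(k)(O(k(1+r)))^k$. The Taylor series at each point of $[-1,1]$ therefore represents $f$ and has radius $\Omega(1/(1+r))$. Every point of $\Omega_\kappa$ is within distance $\tan\frac{\pi}{4(1+\kappa)}$ of $[-1,1]$, so some $\kappa=O(1+r)$ is admissible. ∎

**Proof of Lemma 2.** If $\kappa=0$, take $\tilde m=m$. Otherwise let $\theta=\pi/(4(1+\kappa))$. Let $f$ be holomorphic near $\Omega_\kappa$ and real on $[-1,1]$, and choose $\rho>1$ so that $f$ is holomorphic near $\rho\Omega_\kappa$.

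The function $F(u)=f(\rho\tanh u)(1-\tanh^2u)$ is holomorphic on the strip $|\operatorname{Im}u|\le\theta$ and is $O(e^{-2|\operatorname{Re}u|})$ there. Shifting the contour shows that its Fourier transform satisfies $|\hat F(s)|\le Ce^{-\theta|s|}$. Put $F_\Lambda(u)=\frac1{2\pi}\int_{-\Lambda}^\Lambda\hat F(s)e^{isu}ds$. Then

$$
|F-F_\Lambda|\le Ce^{-\theta\Lambda}\ \text{ on }\mathbb R,\qquad |F_\Lambda|\le Ce^{(\pi/4-\theta)\Lambda}=Ce^{\kappa\theta\Lambda}\ \text{ on }|\operatorname{Im}u|<\pi/4 .
$$

The map $\operatorname{artanh}$ sends the open unit disc onto the latter strip. Take $e^{-\theta\Lambda}=c\eta$ and define

$$
f_\eta(z)=\frac{F_\Lambda(\operatorname{artanh}(z/\rho))}{1-z^2/\rho^2}.
$$

This function is real on $[-1,1]$ and within $\eta$ of $f$ there. It is holomorphic and bounded by $C\eta^{-\kappa}$ on the disc of radius $(1+\rho)/2$. That radius exceeds $1$ and does not depend on $\eta$, so Cauchy's estimates give $\|f_\eta\|\le C\eta^{-\kappa}$. Applying this to $m_0$ and $m_1$ with accuracy $\eta/2$ proves part 1.

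For part 2, let $Z$ be the monic polynomial of least degree for which $Zm_0$ and $Zm_1$ have no poles in the closed unit disc. Poles come in conjugate pairs, so $Z$ is real, and it has no zero in $\Omega_\kappa$. Apply the construction to $1/Z$, with accuracy a small multiple of $\eta$, to obtain $q$ with $|qZ-1|\le\eta$ on $[-1,1]$. Let $W=qZ$. Each $Wm_i=q\cdot(Zm_i)$ is holomorphic and bounded by $C\eta^{-\kappa}$ on a fixed disc of radius greater than $1$. Cauchy's estimates apply again. ∎

**Proof of Lemma 3.** Fix the record and a degree $k\le n$, and let $a_k=(f_{0k}^2+f_{1k}^2)^{1/2}$. Since $\mathbb E G_j^TG_j=I$, induction gives

$$
\mathbb E\,\Psi_k^T\Phi_k=(f_{0k}+yf_{1k})(w^Tx)^k\,u^Tx,\qquad\mathbb E\|\Psi_k\|^2\le2a_k^2 .
$$

By Theorem 1, the second moment of the estimate is at most $c_\epsilon^2\sum_k2a_k^2/p_k\le36\|f\|^2/\epsilon^2$.

The variable $\|\Phi_k\|^2$ is a number in $[0,1]$ times a product of $k$ independent variables of law $\chi^2_{4n^2}/(4n^2)$. Its mean is at most $1$, and its variance is at most $(1+\frac1{2n^2})^n-1\le1/n$. The clipping in Algorithm 1 moves $\Phi_k$ by

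$$
(\|\Phi_k\|-1)_+\le\big|\|\Phi_k\|^2-\mathbb E\|\Phi_k\|^2\big| .
$$

By Cauchy–Schwarz, degree $k$ contributes a bias of at most $\sqrt2a_k/\sqrt n$. The omitted degrees contribute at most $\sqrt2\sum_{k>n}a_k$. Now $\sum_ka_k\le\pi\|f\|/\sqrt6$ and $\sum_{k>n}a_k\le\|f\|/\sqrt n$, so the total bias is at most $4\|f\|/\sqrt n$.

Finally, $\|xx^T\|_F\le1$, so $\hat\Sigma$ is unbiased. For a unit vector $a$, Theorem 1 shows that $a^T(\hat\Sigma-\Sigma)a$ is an average of $n$ independent centered variables of sub-Gaussian norm $O(1/\epsilon)$. The operator norm is at most twice the maximum of its absolute value over a $1/4$-net of size at most $9^d$. This gives the last claim. ∎

**Proof of Theorem 2.** Put $A=2\alpha+4S\|\hat\Sigma-\Sigma\|_{\rm op}$. Since $n\ge dS^2/(\epsilon^2\alpha^2)$, Lemma 3 gives $\mathbb EA\le C\alpha$. We condition on $\hat\Sigma$ until the last step.

*Step 1: variance on each level.* Let $P_l$ project onto the span of the eigenvectors of level $l$. For $1\le l\le K$, every index of level at least $l$ exceeds $2^{l-1}/\alpha$. Since $\operatorname{tr}\Sigma\le1$, the $i$-th eigenvalue of $\Sigma$ is at most $1/i$. By Weyl's inequality and $2^l\le2S$, every unit vector $a$ in the span of the levels $l,\dots,K$ satisfies

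$$
\|a\|_\Sigma^2\le2^{1-l}\alpha+2\|\hat\Sigma-\Sigma\|_{\rm op}\le2^{-l}A .
$$

Fix $w\in B$ and let $v=w-w^*$, so that $\|v\|\le2$. It follows that

$$
\sum_{l=1}^K\eta_l\|P_lv\|_\Sigma\le2c_1\sqrt{A/R},\qquad\|P_0v\|_\Sigma\le\|v\|_\Sigma+2\sqrt A. \tag{1}
$$

*Step 2: bias of a surrogate.* Let $b_l(x)=\mathbb E[(\tilde m_l-m)(w^Tx,y)\mid x]$. We claim that in cases (a) and (b),

$$
\|b_l\|_{L^2}\le C\eta_l\big(\sqrt{R\alpha}+\|v\|_\Sigma\big). \tag{2}
$$

In case (b) this holds because $|b_l|\le\eta_l$ and $R\alpha=1$.

In case (a) we have $|b_l|\le\eta_l|\bar m_w|$. Let $w^\circ$ attain $\Delta=\Delta(\mathcal D)$. Curvature and the optimality of $w^*$ give

$$
\begin{aligned}
\lambda\|w^\circ-w^*\|_\Sigma^2&\le\langle\nabla L(w^\circ)-\nabla L(w^*),w^\circ-w^*\rangle\\
&\le\langle\nabla L(w^\circ),w^\circ-w^*\rangle\le\sqrt\Delta\,\|w^\circ-w^*\|_\Sigma .
\end{aligned}
$$

Therefore

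$$
\|\bar m_w\|_{L^2}\le\sqrt\Delta+\beta\|w-w^\circ\|_\Sigma\le(1+\beta/\lambda)\sqrt\Delta+\beta\|v\|_\Sigma .
$$

Since $\Delta\le R\alpha$, this proves (2).

*Step 3: descent inequality.* Let $\tilde g(w)=\sum_lP_l\,\mathbb E[\tilde m_l(w^Tx,y)x]$. Then

$$
|\langle\tilde g(w)-\nabla L(w),v\rangle|\le\sum_{l=0}^K\|b_l\|_{L^2}\|P_lv\|_\Sigma .
$$

In cases (a) and (b), we use (1), (2), $R\ge1$ and $A\ge\alpha$ to bound the right side by

$$
Cc_1\big(\sqrt\alpha+\|v\|_\Sigma\big)\big(\|v\|_\Sigma+4\sqrt A\big)\le\frac\lambda2\|v\|_\Sigma^2+A,
$$

provided $c_1$ is small enough. Curvature also gives $\langle\nabla L(w),v\rangle\ge L(w)-L(w^*)+\frac\lambda2\|v\|_\Sigma^2$.

In case (c) we have $|b_l|\le\eta_l$, so the right side is at most $2\alpha+2c_1\sqrt{\alpha A}\le2A$. Here we use convexity alone. In all three cases,

$$
\langle\tilde g(w),w-w^*\rangle\ge L(w)-L(w^*)-2A\qquad\text{for all }w\in B. \tag{3}
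$$

*Step 4: size of the noise.* We show that $V^2\le C\alpha^2n$. For $\kappa=0$ this follows from $V^2\le Cd/\epsilon^2$.

Let $\kappa>0$. We have $R/2^l\ge R^{2/(2+\kappa)}/2$ and $K\le1+\log_2R$. The gap $\kappa-\kappa'$ therefore absorbs any fixed power of $K$, and

$$
\|\tilde m_l\|^2\le CK^{2\kappa'}(R/2^l)^{\kappa'}\le\frac CK\,(R/2^l)^\kappa .
$$

Level $K$ has at most $d$ indices, and $(R/2^K)^\kappa\le(R/S)^\kappa=R^{2\kappa/(2+\kappa)}$. A level $l<K$ has at most $\min(d,2^l/\alpha)$ indices. With $\bar\kappa=\min(1,\kappa)$,

$$
\min(d,2^l/\alpha)\,2^{-l\kappa}\le d\,\min\Big(1,\frac{2^l}{d\alpha}\Big)^{\bar\kappa}2^{-l\bar\kappa}\le\frac{2d}{(1+d\alpha)^{\bar\kappa}} .
$$

Summing over the levels gives $V^2\le C\alpha^2N_\kappa(R)$ in cases (a) and (b). In case (c), level $0$ adds at most $C\min(d,1/\alpha)\epsilon^{-2}\alpha^{-2\kappa}$, which the extra term in $n$ covers.

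*Step 5: gradient descent.* Projection onto $B$ is non-expansive and $\|w_1-w^*\|\le1$. Telescoping $\|w_s-w^*\|^2$ gives

$$
\sum_{s=1}^n\langle\hat g_s,w_s-w^*\rangle\le\frac{V\sqrt n}2+\frac1{2V\sqrt n}\sum_{s=1}^n\|\hat g_s\|^2 .
$$

The $s$-th report is independent of $w_s$. By Lemma 3, given $w_s$, we have $\mathbb E\|\hat g_s\|^2\le V^2$ and $\|\mathbb E\hat g_s-\tilde g(w_s)\|\le V/\sqrt n$. Now (3) and the convexity of $L$ yield

$$
\mathbb EL(w^{priv})-L(w^*)\le\frac{3V}{\sqrt n}+2\,\mathbb EA\le C\alpha.\qquad∎
$$

### A.2 Omitted Proofs in Section 4

In this subsection we allow $\epsilon\le4$.

#### A.2.1 An information bound

**Lemma 4.** *Let $(H,\omega)$ be random, with $\mathbb E[e^{a^T\omega}\mid H]\le e^{\|a\|^2/(2J)}$ for all $a$. Let the data distribution $\mathcal D$ be determined by $(H,\omega)$, and let $\bar{\mathcal D}$ be a distribution determined by $H$. Suppose that $\mathbb E(\mathcal Df-\bar{\mathcal D}f)^2\le\chi^2$ for every fixed $f$ with $|f|\le1$. If a non-interactive $\epsilon$-LDP protocol with $n$ users outputs a vector $\hat a$ of norm at most $1$, then*

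$$
\mathbb E\,\omega^T\hat a\le C\epsilon\chi\sqrt{n/J}.
$$

*Proof.* Condition on the public randomness. A user's channel has a density $q(o\mid x,y)\in[e^{-\epsilon},e^\epsilon]$ with respect to its output law $\nu$ at a fixed input. Put $f_o=q(o\mid\cdot)-1$, so that $|f_o|\le e^\epsilon-1$. The KL divergence between the user's output laws under $\mathcal D$ and $\bar{\mathcal D}$ is at most their chi-square divergence, hence at most

$$
e^\epsilon\int(\mathcal Df_o-\bar{\mathcal D}f_o)^2\,d\nu(o).
$$

The expectation of this quantity is at most $C\epsilon^2\chi^2$.

Compare the joint law of $(H,\omega,\hat a)$ with the law obtained when records come from $\bar{\mathcal D}$. By independence of the users, the divergence is at most $Cn\epsilon^2\chi^2$. Under the second law, $\hat a$ and $\omega$ are independent given $H$, so $\mathbb Ee^{t\omega^T\hat a}\le e^{t^2/(2J)}$. The Donsker–Varadhan inequality then gives, under the first law,

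$$
t\,\mathbb E\,\omega^T\hat a\le Cn\epsilon^2\chi^2+t^2/(2J).
$$

Optimize over $t>0$. ∎

We recall that a uniform unit vector in $\mathbb R^D$ satisfies the moment condition with $J=D$.

#### A.2.2 The hard distributions

Fix $\rho\in(0,1)$, $\zeta\in(0,1/2]$ and $d\ge8$. Let $D=\lceil d/2\rceil$, $D'=\lfloor d/2\rfloor$ and $\gamma=(1-\rho)\zeta$. Let $Q_+,Q_-$ be probability measures on $[-1,1]\times\{\pm1\}$.

The hidden parameters are a uniform unit vector $v\in\mathbb R^D$ and an independent random unit vector $\omega\in\mathbb R^{D'}$. A record is generated as follows.

1. Draw a uniform sign $s$, and then $(t,y)\sim Q_s$.
2. Draw $x'$ uniformly among the unit vectors with $v^Tx'=\rho t$.
3. Independently of $(t,y,x')$ given $s$, draw a unit vector $\xi$ with $\omega^T\xi=s\zeta$ and $\mathbb E[\xi\mid s]=s\zeta\omega$. Lemma 5 specifies the laws of $\omega$ and $\xi$.
4. Set $x=(\sqrt\rho\,x',\sqrt{1-\rho}\,\xi)$.

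The vectors $w_0=(\sqrt\rho\,v,0)$ and $w_1=(\sqrt\rho\,v,\sqrt{1-\rho}\,\omega)$ lie in $B$. They satisfy

$$
w_0^Tx=\rho^2t,\qquad w_1^Tx=\rho^2t+s\gamma,\qquad\mathbb E[x\mid s,t,y]=\big(\rho^{3/2}tv,\ \sqrt{1-\rho}\,s\zeta\omega\big). \tag{4}
$$

Given the hidden parameters, $x$ determines $(s,t)$, and $\mathbb E[y\mid x]=\mathbb E_{Q_s}[y\mid t]$.

Let $\mathcal F$ be the set of functions that are holomorphic in the open unit disc, continuous and bounded by $1$ on its closure, and real on $[-1,1]$. For a signed measure $\psi$ on $[-1,1]$, let $\|\psi\|_*=\sup_{f\in\mathcal F}\int f\,d\psi$, and let $\|\psi\|_1$ be its total variation norm. Put $\psi_y=(Q_+-Q_-)(\cdot,y)$ and

$$
\tau=\max_{y=\pm1}\Big\{\|\psi_y\|_*+2e^{-(D-1)(1-\rho)^2/4}\|\psi_y\|_1\Big\}.
$$

We write $\hat w''$ for the last $D'$ coordinates of a protocol's output $\hat w\in B$.

**Lemma 5.** *For each of the following bounds, the laws of $\omega$ and $\xi$ can be chosen so that it holds for every non-interactive $\epsilon$-LDP protocol with $n$ users:*

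$$
\text{(A)}\quad\mathbb E\,\omega^T\hat w''\le C\epsilon\tau\zeta\sqrt{\frac n{\min(d,\zeta^{-2})}},\qquad\qquad\text{(B)}\quad\mathbb E\,\omega^T\hat w''\le C\epsilon(\tau\zeta+\zeta^2)\sqrt{\frac nd}.
$$

*Proof.* For a function $f$ on the unit sphere of $\mathbb R^D$, let $A_tf(v)$ be its average over $\{x':v^Tx'=t\}$. We use the Funk–Hecke and Laplace formulas [3]. They state that $A_t$ multiplies the spherical harmonics of degree $k$ by

$$
P_k^D(t)=\mathbb E\big(t+iU\sqrt{1-t^2}\big)^k,
$$

where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. For $t\in[-1,1]$ the base has modulus at most $1$. All operator norms below are on $L^2$ of the uniform measure. We need three consequences.

(i) The operator $T_y=\int A_{\rho t}\,\psi_y(dt)$ has norm at most $\tau$. Indeed, the function

$$
z\mapsto\mathbb E\Big[\big(\rho z+iU\sqrt{1-\rho^2z^2}\big)^k\,\mathbf 1\{|U|\le(1-\rho)/\sqrt2\}\Big]
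$$

belongs to $\mathcal F$, because $|\sqrt{1-\rho^2z^2}|\le\sqrt2$ on the disc and $U$ is symmetric. On $[-1,1]$ it differs from $P_k^D(\rho z)$ by at most $\Pr[|U|>(1-\rho)/\sqrt2]\le2e^{-(D-1)(1-\rho)^2/4}$. So every eigenvalue of $T_y$ has modulus at most $\tau$.

(ii) In dimension $4$, $P_k^4(\cos\varphi)=\frac{\sin((k+1)\varphi)}{(k+1)\sin\varphi}$. Differentiating gives $|(P^4_k)'|\le3$ on $[-\frac12,\frac12]$. Hence $\|A_a-A_{-a}\|\le6a$ for $0\le a\le\frac12$.

(iii) If $D'-1\ge\zeta^{-2}$ and $k\ge2$, then $|P_k^{D'}(\pm\zeta)|\le\zeta^2+1/(D'-1)\le2\zeta^2$.

*Proof of (A).* Let $J=\lfloor\min(D',\zeta^{-2})/4\rfloor\ge1$ and $a=\zeta\sqrt J\le\frac12$. Draw a uniform unit vector $u\in\mathbb R^4$ and a uniform $b\in\{\pm1\}^J$. Set $\omega=b\otimes u/\sqrt J$, padded with zeros.

For each record, pick a uniform $j\in\{1,\dots,J\}$ and set $\xi=e_j\otimes\xi_0$, where $\xi_0\in\mathbb R^4$ is uniform among the unit vectors with $u^T\xi_0=sb_ja$. This meets the requirements of step 3.

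Take $H=(v,u)$ and $\bar{\mathcal D}=\mathbb E_b\mathcal D$. For $|f|\le1$, let $f_{j,y}(x',\xi_0)$ be the value of $f$ on the corresponding record. Separating the part of $\mathcal Df$ that is odd in each $b_j$ gives

$$
\mathcal Df-\bar{\mathcal D}f=\frac1{4J}\sum_{j=1}^Jb_j\sum_{y=\pm1}\big[T_y\otimes(A_a-A_{-a})\big]f_{j,y}(v,u).
$$

By independence of the signs, (i) and (ii), its mean square is at most $J(12\tau a/(4J))^2=9\tau^2\zeta^2$. Given $u$, the vector $\omega$ satisfies the moment condition of Lemma 4 with this $J$. Since $J\ge c\min(d,\zeta^{-2})$, bound (A) follows.

*Proof of (B).* If $D'-1<\zeta^{-2}$, then $d\le3\zeta^{-2}$ and (A) implies (B). Otherwise let $\omega$ be a uniform unit vector, and let $\xi$ be uniform among the unit vectors with $\omega^T\xi=s\zeta$.

Take $H=v$ and $\bar{\mathcal D}=\mathbb E_\omega\mathcal D$. Put $M_y=\int A_{\rho t}\,(Q_++Q_-)(dt,y)$, so that $\sum_y\|M_y\|\le2$. With $f_y(x',\xi)$ denoting the value of $f$ on a record,

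$$
\mathcal Df=\frac14\sum_{y=\pm1}\big[M_y\otimes(A_\zeta+A_{-\zeta})+T_y\otimes(A_\zeta-A_{-\zeta})\big]f_y(v,\omega).
$$

Subtracting $\bar{\mathcal D}f$ removes degree $0$ in $\omega$. On degree $1$, the operators $A_\zeta+A_{-\zeta}$ and $A_\zeta-A_{-\zeta}$ have eigenvalues $0$ and $2\zeta$. On higher degrees, (iii) bounds both by $4\zeta^2\le2\zeta$. So the root mean square of $\mathcal Df-\bar{\mathcal D}f$ is at most $2\zeta^2+\tau\zeta$. Apply Lemma 4 with $J=D'$. ∎

The next lemma turns a pole of the link into the perturbation we need. Write $\mu_\rho(t)=\mu(\rho^2t)$.

**Lemma 6.** *Let the loss be canonical and meromorphic, and let $0<\kappa<\kappa^*$. There is $\rho\in(0,1)$ such that, for every sufficiently small $\eta>0$, some signed measure $\psi$ on $[-1,1]$ satisfies*

$$
\|\psi\|_1\le1,\qquad\int d\psi=0,\qquad\int\mu_\rho\,d\psi=\eta,\qquad\|\psi\|_*\le C\eta^{1+\kappa}.
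$$

*Proof.* Let $\theta=\pi/(4(1+\kappa))$. Since $\kappa<\kappa^*$, the link has a pole in the interior of $\Omega_\kappa$. This pole is not real, and by symmetry we may take it in the upper half-plane. For $\rho$ close to $1$, the function $\mu_\rho$ then has a pole $z_0$ in the upper half of $\Omega_\kappa$. Choose a complex polynomial $P$ such that the only singularity of $P\mu_\rho$ in the closed unit disc is a simple pole at $z_0$.

For $\Lambda>0$, consider the complex measure $d\psi_\Lambda=P(t)e^{i\Lambda\operatorname{artanh}t}\,dt$, whose total variation is bounded independently of $\Lambda$. The exponential factor has modulus at most $1$ on the upper half-disc. Its modulus is $e^{-\pi\Lambda/4}$ on the open upper semicircle and at least $e^{-\theta\Lambda}$ at $z_0$.

Move the contour from $[-1,1]$ to the semicircle. The integrands are bounded near $\pm1$, so these points contribute nothing. For $f\in\mathcal F$ and large $\Lambda$, the residue theorem gives

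$$
\Big|\int f\,d\psi_\Lambda\Big|\le Ce^{-\pi\Lambda/4},\qquad\Big|\int\mu_\rho\,d\psi_\Lambda\Big|\ge ce^{-\theta\Lambda}.
$$

Multiply $\psi_\Lambda$ by a phase that makes the second integral positive, and take the real part. Then subtract a point mass at $0$ to make the total mass zero. That mass is $O(e^{-\pi\Lambda/4})$, so both estimates persist for large $\Lambda$. Divide by a constant to make the total variation at most $1$.

Finally, choose $\Lambda$ so that the resulting lower bound $ce^{-\theta\Lambda}$ equals $\eta$, and scale the measure down to obtain equality. The bound on $\|\psi\|_*$ follows from $\pi/4=(1+\kappa)\theta$. ∎

#### A.2.3 Proofs of the theorems

**Proof of Theorem 3.**

*Step 1: zero misfit.* Let $v$ be a uniform unit vector in $\mathbb R^d$ and let $p=8\alpha/\lambda\le1$. Take $x=v$ with probability $p$ and $x=0$ otherwise, and let $y\in\{\pm1\}$ have conditional mean $\mu(v^Tx)$.

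The misfit is zero, and the excess risk of $\hat w$ is at least $\frac{\lambda p}2(1-v^T\hat w)^2$. Expected excess risk at most $\alpha$ therefore forces $\mathbb E\,v^T\hat w\ge\frac12$. Let $\bar{\mathcal D}$ be the distribution with $p=0$. Then $|\mathcal Df-\bar{\mathcal D}f|\le2p$ whenever $|f|\le1$, and Lemma 4 gives $n\ge cd/(\epsilon^2\alpha^2)$.

The bound $2p$ holds for every $v$ and every $f$. By the chain rule for KL divergence, the proof of Lemma 4 thus applies here to sequentially interactive protocols as well.

*Step 2: a family of bounds.* We claim that for every $S\ge1$,

$$
n^*\ge\frac{c\,\min(d,S/\alpha)}{\epsilon^2\alpha^2}\Big(\frac RS\Big)^\kappa\qquad\text{and}\qquad n^*\ge\frac{c\,d}{\epsilon^2\alpha^2}\min\Big\{S^2,\Big(\frac RS\Big)^\kappa\Big\}. \tag{5}
$$

Taking $S=R^{\kappa/(2+\kappa)}$ in the second bound gives the first term of $N_\kappa(R)$. Taking $S=1$ if $\kappa\ge1$, and $S=1+d\alpha$ if $\kappa<1$, in the first bound gives the other term. So it suffices to prove (5).

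Let $c_2\le\frac12$ be a small constant. If $S>c_2R$, then (5) follows from Step 1. We therefore assume $S\le c_2R$. Then $R\ge2$, so $\Delta/\alpha\asymp R$, and the hypothesis on $d$ ensures $d\ge8$.

*Step 3: the instance.* Take $\rho$ from Lemma 6, and set

$$
\sigma=\min\Big\{\frac{1-\max|\mu|}2,\frac1{2c_0}\Big\}\sqrt\Delta,\qquad\gamma=\sqrt{\frac{\alpha}{\beta S}},\qquad\eta=\frac{3\alpha}{c_0\sigma\gamma}\asymp\sqrt{\frac SR}.
$$

For small $\alpha$ we have $\zeta=\gamma/(1-\rho)\le\frac12$. For small $c_2$, Lemma 6 supplies a measure $\psi$ for this $\eta$. Let $\nu=|\psi|/\|\psi\|_1$, so that $|\psi|\le\nu$, and define

$$
Q_\pm(dt,y)=\tfrac12\big[(1+y\mu_\rho(t))\,\nu(dt)\mp\sigma\psi(dt)\big].
$$

These are probability measures. Under $Q_\pm$, the conditional mean of $y$ is $\mu_\rho/(1\mp\sigma\,d\psi/d\nu)$, which is within $2\sigma$ of $\mu_\rho$. Evaluating at $w_0$ shows that the misfit is at most $(2c_0\sigma)^2\le\Delta$.

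*Step 4: a good output correlates with $\omega$.* Under $(Q_++Q_-)/2$, the score $m(\rho^2t,y)$ has conditional mean zero given $t$. Under $Q_\pm$ its mean is $\mp c_0\sigma\eta=\mp3\alpha/\gamma$. By (4),

$$
\nabla L(w_0)=\Big(0,\ -\frac{3\alpha}{\sqrt{1-\rho}}\,\omega\Big).
$$

Smoothness and convexity now give

$$
L(w_1)\le L(w_0)-3\alpha+\frac{\beta\gamma^2}2\le L(w_0)-2\alpha,\qquad L(\hat w)\ge L(w_0)-\frac{3\alpha}{\sqrt{1-\rho}}\,\omega^T\hat w''.
$$

Expected excess risk at most $\alpha$ thus forces $\mathbb E\,\omega^T\hat w''\ge\sqrt{1-\rho}/3$.

*Step 5: correlation needs many users.* Here $\psi_y=-\sigma\psi$. Since $\eta\ge c/\sqrt R$ and $d\ge C\log R$, the exponential term in $\tau$ is $O(\sigma\eta^{1+\kappa})$. Hence

$$
\tau\zeta\le C\sigma\eta^{1+\kappa}\gamma\le C\alpha(S/R)^{\kappa/2},\qquad\zeta^2\asymp\alpha/S .
$$

Substituting into parts (A) and (B) of Lemma 5 gives the two bounds in (5).

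*Step 6: approximate privacy.* We use a standard reduction (compare [4]). Given an $(\epsilon,\delta)$-LDP channel with $\epsilon\le1$, let $\nu_0$ be its output law at a fixed input. Truncate each output law to lie between the measures $e^{-\epsilon}\nu_0$ and $e^\epsilon\nu_0$, and renormalize. The new channel is $4\epsilon$-LDP, and each output law moves by at most $2\delta$ in total variation. The loss is bounded, so the expected excess risk changes by $O(n\delta)=O(\alpha)$. The bounds just proved apply with different constants. ∎

**Proof of Theorem 4.** Fix $\rho\in(0,1)$. In this proof, constants may depend on $\rho$ and $C_0$. For small $\zeta$, take $\gamma=(1-\rho)\zeta$, $d=\lceil2\zeta^{-2}\rceil$ and $\alpha=\lambda\gamma^2/32$. By assumption, some protocol reaches expected excess risk $\alpha$ at zero misfit with $n\le C\zeta^{-6}$ users.

Let $\mu_\pm(t)=\mu(\rho^2t\pm\gamma)$. For arbitrary probability measures $\pi_\pm$ on $[-1,1]$, put

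$$
Q_\pm(dt,y)=\tfrac12(1+y\mu_\pm(t))\,\pi_\pm(dt),\qquad\tau_0=\|\pi_+-\pi_-\|_*+\|\mu_+\pi_+-\mu_-\pi_-\|_* .
$$

Then $\tau\le\tau_0+4e^{-cd}$. The resulting distribution is correctly specified with parameter $w_1$. By curvature and Cauchy–Schwarz, the excess risk of $\hat w$ is at least $\frac\lambda2X^2$, where $X=\mathbb E[sx]^T(w_1-\hat w)$. Since the identity function belongs to $\mathcal F$, equation (4) gives

$$
X\ge\gamma-\frac{\gamma}{\sqrt{1-\rho}}\,\omega^T\hat w''-\tau_0 .
$$

The protocol has $\mathbb EX\le\sqrt{2\alpha/\lambda}=\gamma/4$. Lemma 5(A) gives $\mathbb E\,\omega^T\hat w''\le C\tau/\zeta$. Hence $3\gamma/4\le\tau_0+C\tau$. For small $\zeta$ this implies $\tau_0\ge c\gamma$, for every choice of $\pi_\pm$.

We can write

$$
\tau_0=\sup_{f,g\in\mathcal F}\Big[\int(f\mu_+-g)\,d\pi_+-\int(f\mu_--g)\,d\pi_-\Big].
$$

The bracket is affine and continuous in each of $(f,g)$ and $(\pi_+,\pi_-)$. Both range over convex sets, and the second set is weakly compact. By Sion's minimax theorem [16], the minimum over $\pi_\pm$ and the supremum may be exchanged. So there are $f,g\in\mathcal F$ with

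$$
\min_{[-1,1]}(f\mu_+-g)-\max_{[-1,1]}(f\mu_--g)\ge c\gamma/2 .
$$

In particular $f(\mu_+-\mu_-)\ge c\gamma/2$. Since $0<\mu_+-\mu_-\le C\gamma$, we get $f\ge c'$ on $[-1,1]$, with $c'>0$ independent of $\gamma$. Moreover, the number $a=\max(f\mu_--g)\in[-2,2]$ satisfies

$$
f\mu_-\le g+a\le f\mu_+\qquad\text{on }[-1,1].
$$

Let $\zeta\to0$. By Montel's theorem, along a subsequence $f$ and $g+a$ converge locally uniformly in the open disc to holomorphic functions $f_\infty$ and $g_\infty$. On $(-1,1)$ they satisfy $f_\infty\ge c'$ and $f_\infty(t)\mu(\rho^2t)=g_\infty(t)$. So $\mu$ extends meromorphically to the disc of radius $\rho^2$. These extensions agree by the identity theorem, and $\rho<1$ was arbitrary. ∎

**Proof of Corollary 1.** Apply Theorem 2(a) with $\kappa$ slightly above $\kappa^*$. Apply Theorem 3 with $\kappa$ slightly below $\kappa^*$, or use its first part if $\kappa^*=0$.

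It remains to compare $N_\kappa$ with $N_{\kappa^*}$ for $|\kappa-\kappa^*|\le1$. If $1+d\alpha\ge R^{2+\kappa^*}$, the second term in the parentheses defining $N_\kappa$ is at most $1$, while the first is at least $1$. So replacing $1+d\alpha$ by $\min(1+d\alpha,R^{2+\kappa^*})$ changes $N_\kappa$ by a factor of at most $2$. After this replacement, the ratio $N_\kappa/N_{\kappa^*}$ lies between $R^{-C|\kappa-\kappa^*|}$ and $R^{C|\kappa-\kappa^*|}$, where $C$ depends only on $\kappa^*$. Choose $|\kappa-\kappa^*|\le\vartheta/C$. ∎
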